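# Settling Time versus Input Amplitude for Integrator Chains with Unknown Time-Invariant Diagonal Nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constants in the exponent, how fast a bounded input can move an unknown high-order plant to a set point when a perfect disturbance observer is available. The plant is $\dot x_i=x_{i+1}+d_i(x_i)$, $1\le i\le n$, with input $x_{n+1}=u$. The functions $d_i$ are unknown, time-invariant, $L$-Lipschitz and zero at the origin. The plant starts at rest, and there is no noise or external disturbance. Let $U_n(T)$ be the least input bound under which one deterministic causal controller keeps the state bounded and ensures $|x_1-1|\le1/2$ from time $T$ on. For fixed $L$, large $n$ and $1\le T\le\exp(n/\log n)$, it is proved that
$$\log U_n(T)\asymp\frac{n^2}{\max\{\log T,\sqrt n\}}.$$
First, the lower bound is established for all such controllers, including those that learn the plant online. Then, a matching controller is built from cautious probing motions. Finally, it is shown that an input of size $n^{O(n)}$ settles any known plant in unit time. With an input of that size, the unknown plant needs time $\exp(\Theta(n/\log n))$.

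## 1. Introduction

Backstepping is a standard method for strict-feedback plants, but repeated differentiation makes its formulas grow rapidly with the order of the plant. Dynamic surface control [2] and command filtering [3] avoid this "explosion of complexity", and a finite-time version was developed in [4].

Wang, Li, Yu and He [1] combined finite-time command filtering with an adaptive disturbance observer for the attitude channels of a helicopter. The observer estimates a state-dependent lumped disturbance, and the controller cancels the estimate. Their settling-time bound includes the convergence times of the observer and the filter, so both are designed to be fast. The motor voltages are limited, but this limit does not enter the analysis. This raises a question about the general approach: if the observer and the filter were perfect, would a high-order unknown plant settle as fast as a known one under the same input limit?

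Several limitations of feedback are known. For known plants, the cost of fast motion was studied in [5,6], and sharp overshoot rates for linear feedback were obtained in [7]. For unknown plants, Xie and Guo [8] found the critical Lipschitz constant for stabilizing a scalar discrete-time system. Ho [9] found the minimax peak in a scalar adaptive problem with bounded disturbances. Chen and Hazan [10] proved an exponential start-up cost for unknown discrete-time linear systems. Closest to the present setting, Tsiamis et al. [11] proved that learning to stabilize a noisy linear chain can require exponentially many samples.

The results in [8–11] rely on discrete time or on noise. Neither is present here. There is also no high-dimensional function to approximate, since every unknown function has one argument. Nevertheless, the answer to the question is negative. The contributions are as follows, for a fixed Lipschitz constant, large order $n$ and a plant starting at rest.

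1. Every deterministic causal controller with input bound $U$ and settling time $T$ satisfies
$$(\log^+U+n)\max\{\log T,\sqrt n\}\ge cn^2.$$
The plants used in the proof are time-invariant. Any fixed number of their derivatives can be kept arbitrarily close to those of a known linear plant.
2. For diagonal nonlinearities and $1\le T\le\exp(n/\log n)$, this bound is attained up to the constant. The controller uses exact measurements and reaches the set point exactly.
3. For known plants, and for unknown real-analytic diagonal plants, an input of size $n^{O(n)}$ gives unit settling time. For general unknown triangular couplings and $1\le T\le e^{\sqrt n}$, the least input is $\exp(\Theta(n^{3/2}))$.

These results are asymptotic in $n$. They give no numerical restriction for the second-order channels in [1].

Section 2 formulates the problem and collects four lemmas. Section 3 proves the two bounds, Section 4 treats two comparison cases, and Section 5 concludes.

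*Notations:* $J$ is the shift matrix, with $(Jx)_i=x_{i+1}$ for $i<n$ and $(Jx)_n=0$. The coordinate vectors are $\mathbf e_i$. For positive weights $w$, put $\|x\|_w=\max_j|x_j|/w_j$. The positive constants $c,C$ do not depend on $n$ or $T$, and $A\asymp B$ means $cB\le A\le CB$. Throughout, $n$ is sufficiently large.

## 2. Problem Formulation and Preliminaries

### 2.1. The plant and the control objective

Consider
$$\dot x_i=x_{i+1}+d_i(x_1,\dots,x_i),\quad 1\le i\le n,\qquad x_{n+1}=u,\qquad x(0)=0. \tag{1}$$

**Assumption 1.** The lumped disturbance belongs to the class $\mathcal D(L)$ defined by
$$d_i(0)=0,\qquad |d_i(x)-d_i(y)|\le L\max_{j\le i}|x_j-y_j|.$$
The *diagonal* subclass $\mathcal D_0(L)$ consists of the plants with $d_i=d_i(x_i)$.

Every $d\in\mathcal D(L)$ is $L$-Lipschitz in $\|\cdot\|_w$ whenever the weights are nondecreasing.

**Assumption 2.** A controller assigns to each plant $d$ in a given class a measurable, locally bounded input $u_d$, with state trajectory $x_d$. It is causal in the following sense. If $\tilde d=d$ on the curve $x_d([0,t])$, then $u_{\tilde d}=u_d$ almost everywhere on $[0,t]$.

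This covers every deterministic causal feedback with unique closed-loop solutions. The controller may have unlimited memory, and it may use the perfect disturbance observer
$$d_i(x(t))=\dot x_i(t)-x_{i+1}(t). \tag{2}$$

A pair $(U,T)$ is *achievable* on a class if one controller ensures, for every plant in the class, that
$$|u|\le U,\qquad x\text{ is bounded on }[0,\infty),\qquad |x_1(t)-1|\le\tfrac12\ \text{ for }t\ge T.$$
Let $U_n(T)$ be the infimum of the values $U$ for which $(U,T)$ is achievable on $\mathcal D_0(L)$.

The change of variables $x_i(t)\mapsto\lambda^{1-i}x_i(t/\lambda)$ acts by
$$(L,U,T)\mapsto(L/\lambda,\ U/\lambda^n,\ \lambda T). \tag{3}$$
It is a bijection between the diagonal classes for every $\lambda>0$. It maps $\mathcal D(L)$ into $\mathcal D(L/\lambda)$ when $\lambda\ge1$.

### 2.2. Lemmas

The first lemma shows that the input cannot react in time to a small unexpected force inside a long chain.

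**Lemma 1.** *Let $k$ be an integer with $\sqrt n\le k\le n$, and put*
$$v_j=\exp\frac{(j-1)^2}{100k},\qquad \Omega=e^{\sqrt n}.$$
*Fix $i\le n$. Suppose that on $[0,k]$*
$$\dot y_j=y_{j+1}+b_j(t)y_j+\mathbf 1_{j=i}\,g(t),\qquad y_j(0)=0,\qquad 1\le j\le n,$$
*where $1\le b_j\le1.01$ and $g\ge0$. If $|y_j|\le Ev_j$ for $j\le n$ and $|y_{n+1}|\le e^{-k}Ev_{n+1}$, then*
$$m:=\int_0^{1/\Omega}g\,dt\le e^{-k/6}Ev_i.$$

*Proof:* Put $\omega=\exp\frac{i-1}{50k}\in[1,\Omega]$ and $\theta=1/\Omega$. Then
$$v_j\le v_i\,\omega^{j-i}e^{k/100}\qquad\text{for }|j-i|\le k.$$

Let $z=\min\{i+k,n+1\}$, $\max\{1,i-k\}\le a\le i$ and $\theta\le\tau\le k$. Repeated variation of constants gives
$$y_a(\tau)=\int_0^\tau\Gamma_i(t)g(t)\,dt+\int_0^\tau\Gamma_{z-1}(t)y_z(t)\,dt,$$
where
$$e^{\tau-t}\frac{(\tau-t)^{j-a}}{(j-a)!}\le\Gamma_j(t)\le e^{1.01(\tau-t)}\frac{(\tau-t)^{j-a}}{(j-a)!}.$$
Put $\sigma=\omega\tau$. Let $\gamma=1$ if $z\le n$, and $\gamma=e^{-k}$ otherwise. Since $g\ge0$,
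$$e^{-\theta}\Big(1-\frac\theta\tau\Big)^{i-a}\frac{\sigma^{i-a}}{(i-a)!}\,\frac m{Ev_i}\le e^{k/100}\Big[e^{-\tau}+\gamma e^{\tau/100}\frac{\sigma^{z-a}}{(z-a)!}\Big]. \tag{4}$$

1) If $i>k$, take $a=i-k$ and $\sigma=k$. Then $\theta/\tau\le1/k$, so the coefficient of $m/(Ev_i)$ is at least $ce^k/\sqrt k$. The quantity $\gamma\sigma^{z-a}/(z-a)!$ is at most $(e/2)^{2k}$ if $z\le n$, and at most $1$ otherwise. Hence the right side of (4) is at most $2e^{0.64k}$.

2) If $i\le k$, take $a=i$ and $\sigma=k/4$. Then $k/5\le\tau\le k/4$. The same quantity is at most $(e/4)^k$ if $z\le n$, and at most $e^{-3k/4}$ otherwise. Hence the right side of (4) is at most $2e^{-0.19k}$.

Both cases give the claim for large $n$. ∎

**Lemma 2.** *Let $H>0$, $q=e^{1/H}$, $s_0\ne0$ and $s_k=s_0q^k$ for $0\le k\le N$. Let $l_{ka}$ be the coefficient of $s^a$ in the Lagrange basis polynomial of the node $s_k$. Then $(l_{ka})$ is the inverse of the Vandermonde matrix $(s_k^a)_{a,k}$, and for every integer $b\ge0$,*
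$$|l_{ka}|\,|s_k|^b\le e^{5H}|s_0|^{b-a}q^{\binom b2-\binom a2}.$$

*Proof:* The first assertion is Lagrange interpolation. Let $\Pi=\prod_{j\ge1}(1-q^{-j})^{-1}$. Then
$$\log\Pi=\sum_{m\ge1}\frac1{m(q^m-1)}\le\frac{\pi^2H}6.$$
The basis polynomial is $\prod_{m\ne k}(1-s/s_m)\big/\prod_{m\ne k}(1-s_k/s_m)$. By Euler's identity for the elementary symmetric functions of $1,q^{-1},q^{-2},\dots$, the coefficient of $s^a$ in the numerator has modulus at most $\Pi|s_0|^{-a}q^{-\binom a2}$. The denominator has modulus at least $\Pi^{-2}q^{k(k+1)/2}$. Finally, $kb-k(k+1)/2\le\binom b2$ and $\Pi^3\le e^{5H}$. ∎

The next lemma rests on a classical identity for Chebyshev systems [12].

**Lemma 3.** *Let $|\log g_b(t)|\le2n^{-2}$ on $[0,1]$ for $1\le b\le n$. Put $P_0=1$ and*
$$P_b(t)=\int_{0<s_b<\dots<s_1<t}g_1(s_1)\cdots g_b(s_b)\,ds.$$
*If $0<t_0<\dots<t_n\le1$, then every minor of $(P_b(t_k))_{b,k=0}^n$ is positive and lies within a factor $e^2$ of the corresponding minor of $(t_k^b/b!)$.*

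*Proof:* Consider rows $b_1<\dots<b_m$ and nodes $\tau_1<\dots<\tau_m$, and put $\tau_0=0$. For $b\ge1$, write $P_b(t)=\int_0^tg_1\tilde P_{b-1}$, where $\tilde P$ is built from $g_2,g_3,\dots$. Subtract from each column the preceding one. If $b_1\ge1$, the minor becomes
$$\int_{\tau_{\nu-1}<s_\nu<\tau_\nu}\det\big[\tilde P_{b_\mu-1}(s_\nu)\big]\prod_\nu g_1(s_\nu)\,ds.$$
If $b_1=0$, the same formula holds with $\mu,\nu\ge2$.

By induction, the minor is the integral of a product of $\sum_\mu b_\mu\le n^2$ values of the functions $g_b$. The domain has positive measure and does not depend on these functions. The product lies in $[e^{-2},e^2]$. ∎

The last lemma is the usual high-gain argument [13], with geometrically spaced poles.

**Lemma 4.** *Let $L\ge1$ be fixed, and put $H_0=\lceil\sqrt n\rceil$, $G=n^2e^{5H_0}$, $\Lambda=16GL$ and*
$$W_j=\Lambda^{j-1}\exp\Big(\tbinom{j-1}2\big/H_0\Big).$$
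*Then $\log W_{n+1}=O(n^{3/2})$, and there is a gain $\kappa$ such that $A=J-\mathbf e_n\kappa^T$ satisfies*
$$\|e^{At}y\|_W\le Ge^{-\Lambda t}\|y\|_W,\qquad |\kappa^Ty|\le GW_{n+1}\|y\|_W. \tag{5}$$
*If $\|\dot y-Ay\|_W\le L\|y\|_W+\gamma$, then*
$$\|y(t)\|_W\le Ge^{-\Lambda t/2}\|y(0)\|_W+\gamma/(8L). \tag{6}$$

*Proof:* Place the poles at $s_k=-\Lambda e^{k/H_0}$, $0\le k<n$. For a solution of $\dot y=Ay$, put $y_{n+1}=-\kappa^Ty$. Then
$$y_{b+1}(t)=\sum_{a,k}l_{ka}s_k^be^{s_kt}y_{a+1}(0),\qquad0\le b\le n.$$
Lemma 2 gives (5). Variation of constants and Gronwall's inequality give (6). ∎

## 3. Main Results

### 3.1. A lower bound for all controllers

Fix an integer $p\ge1$ and $0<\varepsilon\le0.01$. Let $\mathcal N\subset\mathcal D_0(2)$ consist of the plants $d_i(s)=s+\psi_i(s)$, where $\psi_i\in C^p(\mathbb R)$ is nondecreasing, vanishes on $[-\frac14,\frac14]$, and satisfies $|\psi_i^{(l)}|\le\varepsilon$ for $1\le l\le p$. The plant with $\psi=0$ is called *nominal*.

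**Theorem 1.** *Suppose that a controller keeps $|u|\le U$ and the state bounded for every plant in $\mathcal N$. Suppose also that, for the nominal plant, $|x_1|$ reaches $1/2$ by time $T$. Then, for $n\ge n_0(p,\varepsilon)$,*
$$(\log^+U+n)\max\{\log T,\sqrt n\}\ge cn^2, \tag{7}$$
*where $c>0$ depends only on $p$. Consequently, for fixed $L>0$ and large $n$, (7) holds with $c=c(L)$ for every pair achievable on $\mathcal D_0(L)$ or on $\mathcal D(L)$.*

*Proof:* As in [8], the unknown function is chosen progressively, outside the range already visited. Put
$$h=\max\{\log T,\sqrt n\},\qquad k=\lceil6(3p+8)h\rceil,\qquad T'=\max\{T,n\}.$$
If $k>n$, then (7) is immediate. Otherwise, take $v$ and $\Omega$ from Lemma 1. It suffices to prove $U>e^{-k}v_{n+1}$, since this gives $\log U+n\ge n^2/(100k)$. Assume instead that
$$U\le e^{-k}v_{n+1}. \tag{8}$$

For $d\in\mathcal N$ and $R\ge1/4$, call the pair $(d,R)$ *active* if:

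- each $\psi_j$ is constant on $[Rv_j,\infty)$ and on $(-\infty,-Rv_j]$;
- $\|x_d\|_v$ reaches $R$ and $2R$, and the first hitting times satisfy $t_{2R}-t_R\le T'$.

The nominal plant with $R=1/4$ is active. Steps 1–3 show that every active pair $(d,R)$ yields an active pair $(d^+,4R)$ with $d^+=d$ on $\{\|x\|_v\le R\}$.

*Step 1: the state enters a new range.* Write $x=x_d$ and $M(t)=\max_{s\le t}\|x(s)\|_v$. Divide $[t_R,t_{2R}]$ into at most $2T'\Omega$ intervals of length at most $1/\Omega$. On one of them, say $[t_0,t_1]$,
$$M(t_1)-M(t_0)\ge\delta R,\qquad\delta=\frac1{2T'\Omega}.$$
Hence there are $i\le n$ and $t_2\in(t_0,t_1]$ with
$$|x_i(t_2)|\ge s_0+\delta\rho,\qquad s_0=M(t_0)v_i,\quad\rho=Rv_i.$$
Assume $x_i(t_2)>0$; the other sign is symmetric.

Since $v_{i+1}\le\Omega v_i$ and $U\le4Rv_{n+1}$, we have $|\dot x_i|\le8\Omega\rho$ up to time $t_{2R}$. Also $x_i(t_0)\le s_0$. Therefore $x_i\ge s_0+\delta\rho/2$ on a subinterval of $[t_0,t_1]$ of length $\delta/(16\Omega)$.

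*Step 2: the plant is changed in that range.* Fix, once and for all, a nondecreasing $C^p$ function $\phi$ with these properties:

- $\phi=0$ on $(-\infty,0]$, and $\phi$ is constant on $[1,\infty)$;
- $\phi(s)=c_0s^{p+1}$ on $[0,1/2]$, with $c_0=c_0(p,\varepsilon)>0$;
- $|\phi^{(l)}|\le4^{-p}\varepsilon$ for $1\le l\le p$.

Obtain $\tilde d$ from $d$ by adding $\Delta(s)=\rho\,\phi((s-s_0)/\rho)$ to $d_i$. This function varies only within $[Rv_i,3Rv_i]$, where $\psi_i$ is constant. Since $\rho\ge1/4$, it follows that $\tilde d\in\mathcal N$.

By Assumption 2, $\tilde x=x_{\tilde d}$ equals $x$ up to time $t_0$. From then on, $y=\tilde x-x$ solves the system of Lemma 1, with $g(t)=\Delta(x_i(t))$ and with $b_j$ a difference quotient of $\tilde d_j$. By Step 1,
$$\int_{t_0}^{t_0+1/\Omega}g\,dt\ge c_0\rho\Big(\frac\delta2\Big)^{p+1}\frac\delta{16\Omega}>16e^{-k/6}\rho. \tag{9}$$
The last inequality uses $\log(1/\delta)\le3h$, $\log\Omega\le h$ and the choice of $k$.

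*Step 3: one trajectory grows quickly.* Suppose that both $\|x\|_v$ and $\|\tilde x\|_v$ stay below $8R$ on $[t_0,t_0+k]$. By (8), Lemma 1 then applies with $E=16R$, which contradicts (9).

So one of the two trajectories reaches $8R$ by time $t_0+k$. It first reaches $4R$ after $t_0$, and $k\le T'$. Its plant is the required $d^+$.

*Step 4: passage to one fixed plant.* Iteration gives active pairs $(d^{(m)},R_m)$ with $R_m=4^{m-1}$, $m\ge0$. All later plants agree with $d^{(m)}$ on $\{\|x\|_v\le R_m\}$, so they define a limit plant $d^\infty\in\mathcal N$.

By Assumption 2, the trajectory of $d^\infty$ agrees with that of $d^{(m)}$ until the latter reaches norm $R_m$. This holds for every $m$, so the trajectory of $d^\infty$ is unbounded. This contradicts the hypothesis and proves (7).

The last assertion of the theorem follows from (3) with $\lambda=L/2$. ∎

**Remark 1.** Theorem 1 demands speed only on the nominal plant. On the other plants it demands only that input and state stay bounded. Moreover, along any bounded trajectory with bounded input, the signals $d_i(x(t))$ have bounded derivatives. Thus the disturbance assumption of [1] holds whenever the controller meets its objective.

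### 3.2. Controller design

The controller gradually enlarges a box on which the plant is known, a strategy familiar from safe learning [14]. By Lemma 1, correcting a small model error can require a much larger motion. If that motion left the known box, it would meet a new and larger error. The design therefore leaves the box in one coordinate at a time, very briefly, and makes every correction inside the box.

Fix an integer $H$ with $\sqrt n\le H\le n$, and put
$$q=e^{1/H},\qquad\ell=n^{-8},\qquad\eta=n^{-3},\qquad K=e^{8H}.$$
Define weights by
$$w_1=1,\qquad w_{j+1}=r_jw_j,\qquad r_j=\max\{n+1-j,\,2H\}\,q^j.$$
They satisfy
$$r_{j+1}\ge e^{1/(2H)}r_j,\qquad\log w_{n+1}\le\frac{n^2}{2H}+Cn\log n. \tag{10}$$
From now on, $\|\cdot\|$ means $\|\cdot\|_w$. A *trajectory* is a solution of the differential equations in (1), with the input included as component $n+1$.

**Lemma 5 (correction).** *Let $x^*$ be a trajectory of a plant $d\in\mathcal D(\ell)$ on $[0,1]$. From any state at distance $\epsilon$ from the initial state of $x^*$, there is a trajectory $x$ of the same plant that has the same state as $x^*$ at time $1$ and satisfies $\|x(t)-x^*(t)\|\le K\epsilon$ throughout.*

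*Proof:* Put $t_k=q^{k-n}$ for $0\le k\le n$. Let $\mathcal V$ be the $n$-dimensional space of inputs
$$\nu=\sum_{k=0}^nc_k\mathbf 1_{[0,t_k)},\qquad\sum_kc_k=0.$$
Consider two trajectories whose inputs differ by $\nu\in\mathcal V$ and whose states agree at time $1$. Their state difference satisfies
$$\dot y=(J+B(t))y+\mathbf e_n\nu,\qquad y(1)=0,$$
where $B$ is lower triangular with absolute row sums at most $\ell$. We claim that
$$\|(y(t),\nu(t))\|\le K\|y(0)\|. \tag{11}$$

First reduce to diagonal $B$. Let $N(0)=I$, and let $N^{-1}\dot N$ be the strictly lower triangular part of $N^{-1}(J+B)N$. Then $N$ is unit lower triangular. The matrix $N^{-1}(J+B)N-J$ is lower triangular, of size $O(\ell+|N-I|)$ in the row-sum norm. By Gronwall's inequality, $N$ exists on $[0,1]$ and $|N-I|\le C\ell$.

Hence $\tilde y=N^{-1}y$ solves the same system with $B$ replaced by a diagonal matrix whose entries satisfy $|\beta_j|\le n^{-2}$. Since the weights increase, $N$ has norm at most $2$ with respect to $\|\cdot\|$.

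Next put $z_0=\nu$ and $z_b=\tilde y_{n+1-b}\exp(-\int_0^t\beta_{n+1-b})$. Then $\dot z_b=g_bz_{b-1}$ with $|\log g_b|\le2n^{-2}$. Integrating backwards from time $1$ gives
$$(-1)^bz_b(0)=\sum_kP_b(t_k)c_k,\qquad|z_b(t)|\le e^2\sum_k|c_k|\frac{t_k^b}{b!},\qquad0\le b\le n,$$
where $z_0(0)=0$. By Cramer's rule and Lemma 3,
$$|c_k|\le e^4\sum_aa!\,|l_{ka}|\,|z_a(0)|,$$
with $l_{ka}$ formed from the nodes $t_k$. Lemma 2 now yields
$$\frac{|z_b(t)|}{V_b}\le Cn^2e^{5H}\max_a\frac{|z_a(0)|}{V_a},\qquad V_b=\frac{q^{\binom b2-nb}}{b!}.$$
For $b=n+1-j$ we have $V_{b-1}/V_b=(n+1-j)q^j$. Thus $w_{n+1-b}/V_b$ varies with $b$ by a factor of at most $(2H)^{2H}/(2H)!\le e^{2H}$. Since $Cn^2e^{7H}\le K$, this proves (11).

Finally, for $\nu\in\mathcal V$, solve the plant backwards from the final state of $x^*$, with input $x^*_{n+1}+\nu$. Let $F(\nu)$ be the resulting initial state. The map $F:\mathcal V\to\mathbb R^n$ is continuous. By (11), it is injective and has closed image. By invariance of domain, its image is also open. So $F$ is onto, and (11) gives the stated bound. ∎

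**Lemma 6 (probe).** *Let $d\in\mathcal D(\ell)$, $i\le n$, $R>0$, $0<\delta\le\eta/2$ and $\omega=r_ie^{-1/(4H)}$. For either sign, there is a trajectory $x^*$ on $\mathbb R$ such that:*

*(a) $\max_t(\pm x_i^*(t))=\max_t|x_i^*(t)|=(1+\delta)Rw_i$;*

*(b) $|x_j^*(t)|\le(1-\eta)Rw_j$ whenever $j\ne i$ or $|t|\ge1/\omega$;*

*(c) $\|x^*(t)\|\le CnR/(1+|t|)$.*

*Proof:* Take the plus sign; the other case is symmetric. By (10),
$$w_i\omega^{j-i}\le w_je^{-|j-i|/(4H)}. \tag{12}$$
The functions
$$\xi_j(t)=8nw_i\int_1^{1+1/(8n)}(\omega s)^{j-i}\cos\Big(\omega st+\frac{(j-i)\pi}2\Big)\,ds$$
satisfy $\dot\xi_j=\xi_{j+1}$ and have the following properties.

- $\xi_i(0)=w_i$, and $\xi_i\ge0$ for $|t|\le1/\omega$.
- For $j\ne i$, (12) gives $|\xi_j|\le e^{-1/(8n)}w_j\le(1-4\eta)w_j$.
- $|\xi_i(t)|\le w_i|\sin\vartheta/\vartheta|$ with $\vartheta=\omega t/(16n)$. Hence $|\xi_i|\le(1-4\eta)w_i$ for $|t|\ge1/\omega$.
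- Integration by parts gives $|\xi|_*\le Cn$, where $|y|_*=\sup_t(1+|t|)\|y(t)\|$.

The nonlinearity is absorbed by a noncausal fixed-point iteration, in the spirit of stable inversion [15]. Choose a smooth even cutoff $\chi$ that equals $1$ on $[-1,1]$, vanishes for $|\zeta|\ge1+1/n$, and satisfies $|\chi^{(l)}|\le Cn^l$ for $l\le2$. Define a convolution operator $S$ by its Fourier multipliers:
$$\widehat{(Sf)_j}(\zeta)=\sum_{m=1}^n(\mathrm i\zeta)^{j-m-1}\big(\mathbf 1_{j\le m}-\chi(\zeta/r_m)\big)\hat f_m(\zeta),\qquad1\le j\le n+1.$$
Then $y=Sf$ satisfies $\dot y_j=y_{j+1}+f_j$.

After the substitution $\zeta=r_m\zeta'$, each multiplier is $r_m^{j-m-1}$ times a function whose derivatives of order at most two have $L^2$ norm at most $Cn^2$. By the Plancherel and Cauchy–Schwarz inequalities, and since $r_m\ge1$, its kernel $k_{jm}$ satisfies
$$\int(1+|t|)\,|k_{jm}(t)|\,dt\le Cn^2r_m^{j-m-1}.$$
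Because $w_mr_m^{j-m}\le w_j$, it follows that $|Sf|_*\le Cn^3|f|_*$.

The map $x\mapsto a\xi+S\,d(x)$ is therefore a contraction on the continuous functions with $|x|_*<\infty$. Its fixed point $x^a$ is a trajectory and depends continuously on $a\ge0$. It satisfies
$$|x^a-a\xi|_*\le Cn^4\ell a\le\eta a.$$
Let $a$ be the least value with $\max_tx_i^a(t)=(1+\delta)Rw_i$. Evaluating at $t=0$ gives $a\le(1+\delta)R/(1-\eta)\le(1+2\eta)R$. Since $(1+2\eta)(1-3\eta)\le1-\eta$, the listed properties of $\xi$ imply (a)–(c) for $x^*=x^a$. ∎

### 3.3. Convergence analysis

The controller also accommodates a known triangular term.

**Theorem 2.** *Let $f\in\mathcal D(L)$ be known. Let $H$ be an integer in $[\sqrt n,n]$, and let $\lambda\ge\max\{1,2Ln^8\}$. For large $n$, the pair*
$$U=\lambda^n\exp\Big(\frac{n^2}{2H}+Cn\log n\Big),\qquad T=\frac{e^{17H}}\lambda$$
*is achievable on the class of plants $d=f+g$ with unknown $g\in\mathcal D_0(L)$. Moreover, $x_1(t)=1$ for all $t\ge T$.*

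*Proof:* By (3), it suffices to treat $f,g\in\mathcal D(\ell/2)$ and obtain the displayed pair with $\lambda=1$.

The observer (2) reveals $g_j$ on the whole interval visited by $x_j$. Say that *the box $R$ is known* if every $g_j$ is known on $[-Rw_j,Rw_j]$. In that case, extend these restrictions by constants and add $f$. This gives a model $\hat d\in\mathcal D(\ell)$. Any model trajectory that stays in the box is also a trajectory of the true plant.

*Step 1: an initial box.* Use Lemma 4 with $L=1$, and put $\alpha=1/(5G^2W_{n+1})$. For $i=1,\dots,n$ in turn, apply $u=\zeta_{n+1}-\kappa^T(x-\zeta)$ for one time unit. Here $\zeta=(\zeta_1,\dots,\zeta_n)$ and
$$\zeta_j(t)=\alpha W_i\varpi^{j-i}\cos\Big(\varpi t+\frac{(j-i)\pi}2\Big),\qquad\varpi=W_{i+1}/W_i\ge\Lambda.$$
Log-convexity of $W$ gives $|\zeta_j|\le\alpha W_j$. So (6) applies to $x-\zeta$ with $\gamma=\alpha$.

By induction, $\|x-\zeta\|_W\le3\alpha$ at the start of each interval, and $\|x-\zeta\|_W\le\alpha/2$ on its second half. That half contains a full period, so $x_i$ covers $[-\alpha/2,\alpha/2]$. Hence the box
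$$R_0=\frac{\alpha}{2w_n}=e^{-O(n^{3/2})}$$
is known.

Apply one more time unit with zero reference. Then $\|x\|_W\le2\alpha Ge^{-\Lambda/2}$. Since $\Lambda\ge n^2$, this implies $\|x\|\le R_0/K$. By (5) and (6), $|u|\le1$ so far. Lemma 5, applied to the model and its zero trajectory, now returns the state to the origin inside the known box.

*Step 2: one probe.* Suppose that the state is at the origin and the box $R$ is known. Put
$$\delta=\eta/K,\qquad\tau=n^2K.$$
Choose an index $i$ and a sign, and take $x^*$ from Lemma 6 for the model $\hat d$. Set the clock to $-\tau-1$ and proceed in four phases.

1. Join $x^*$ by time $-\tau$, using Lemma 5. By (c), this motion has norm at most $C(K+1)nR/\tau\le R$.
2. Apply the input of $x^*$ until time $1/\omega$.
3. Rejoin $x^*$ during $[1/\omega,1/\omega+1]$, using Lemma 5.
4. Follow $x^*$ until time $\tau$, and then return to the origin by Lemma 5. The estimate of phase 1 applies again.

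It remains to check phases 2 and 3. By (b), $x=x^*$ on $[-\tau,-1/\omega]$. For $|t|\le1/\omega$, the state error $y=x-x^*$ satisfies
$$\dot y=Jy+[d(x)-d(x^*)]+[d(x^*)-\hat d(x^*)].$$
By (a) and (b), only component $i$ of the last bracket can be nonzero, and its modulus is at most $\ell\delta Rw_i$.

Use the increasing weights $w_i\omega^{j-i}$, for which $J$ has norm $\omega$. On an interval of length $2/\omega$, Gronwall's inequality and (12) give
$$\|y\|\le C\ell\delta R\le\delta R/2.$$
Thus $\pm x_i$ reaches $(1+\delta/2)Rw_i$.

The correction in phase 3 has norm at most $K\delta R/2=\eta R/2$. By (b), the corrected model trajectory stays inside the known box, so the true plant follows it exactly. The whole probe takes time $2\tau+2$ and uses $|u|\le Rw_{n+1}$.

*Step 3: repetition.* A round of $2n$ probes enlarges the known box from $R$ to $(1+\delta/2)R$. After $O(n^{3/2}/\delta)$ rounds, the known box satisfies $2K\le R\le3K$. The elapsed time is $O(n^8K^2)$.

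*Step 4: the final transfer.* Define an equilibrium of the model by $x_1^*=1$ and $x_{j+1}^*=-\hat d_j(x_1^*,\dots,x_j^*)$. It has norm $1$. Lemma 5 reaches it from the origin with norm at most $K+1\le R$. Afterwards, hold $u=x^*_{n+1}$.

The total time is at most $e^{17H}$, and $|u|\le3Kw_{n+1}$ throughout. The result follows from (10). ∎

**Theorem 3.** *Fix $L>0$. There are $c,C>0$ such that, for large $n$ and $1\le T\le\exp(n/\log n)$,*
$$\frac{c\,n^2}{\max\{\log T,\sqrt n\}}\le\log U_n(T)\le\frac{C\,n^2}{\max\{\log T,\sqrt n\}}. \tag{13}$$
*The same bounds hold if $x_1(t)=1$ is required for $t\ge T$. For each sufficiently large fixed $A$, the least settling time on $\mathcal D_0(L)$ under $|u|\le n^{An}$ is $\exp(\Theta(n/\log n))$.*

*Proof:* Put $h=\max\{\log T,\sqrt n\}$. In the stated range, $n^2/h\ge n\log n$. So (7) gives the lower bound.

For the upper bound, apply Theorem 2 with $f=0$. If $\log T\ge17\lceil\sqrt n\rceil$, take $H=\lfloor(\log T)/17\rfloor$ and $\lambda=\max\{1,2Ln^8\}$. Otherwise, take $H=\lceil\sqrt n\rceil$ and $\lambda=e^{17H}$. In both cases the settling time is at most $T$, and $\log U\le Cn^2/h$.

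The last assertion follows from (7) and from (13) at $T=\exp(n/\log n)$. ∎

**Remark 2.** The controller of Theorem 2 uses exact measurements and stores whole functions. Its purpose is to show that Theorem 1 has the right order. No robustness to noise is claimed for it.

## 4. Comparison Cases

Two comparisons show which assumptions produce the trade-off (13).

### 4.1. Case I: Known or analytic plants

**Proposition 1.** *For fixed $L$ and large $n$, an input with $|u|\le n^{Cn}$ keeps the state bounded and gives $x_1(t)=1$ for $t\ge1$ in each of the following situations:*

1. *$d\in\mathcal D(L)$ is known.*
2. *$d\in\mathcal D_0(L)$ is unknown, and every $d_i$ is real analytic on $\mathbb R$.*

*Proof:* Rescale by $\lambda=2\max\{1,L\}n^8$ and take $H=n$. In the first situation, perform Step 4 of the proof of Theorem 2 with the true plant as the model.

In the second situation, begin with Step 1. It reveals each $d_i$ on an interval, and therefore everywhere by analyticity. Then perform Step 4.

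In both situations the time is at most $(n+3)/\lambda\le1$, and the input is at most $3\lambda^nKw_{n+1}\le n^{Cn}$. ∎

So the long settling time in Theorem 3 is caused by not knowing the plant just beyond the visited range. By Theorem 1, bounds on any fixed number of derivatives do not supply that knowledge.

### 4.2. Case II: General unknown triangular couplings

**Proposition 2.** *Fix $L>0$ and put $\bar L=\max\{1,L\}$. For large $n$ and every $T\ge1$, the pair $(U,T)$ is achievable on $\mathcal D(L)$ with*
$$U=2\bar L^n+e^{Cn^{3/2}}/T.$$
*Consequently, on $\mathcal D(L)$:*

1. *The least input bound is $\exp(\Theta(n^{3/2}))$ for $1\le T\le e^{\sqrt n}$.*
2. *Under $|u|\le3\bar L^n$, the least settling time lies between $e^{cn}$ and $e^{Cn^{3/2}}$.*

*Proof:* Use Lemma 4 with $\bar L$, and set
$$u=-\kappa^T(x-\varrho(t)\mathbf e_1),\qquad\varrho(t)=\min\{t/T,1\}.$$
For frozen $\varrho$, the equilibrium solves $x^*=\varrho\mathbf e_1-A^{-1}d(x^*)$. By (5), the right side is a contraction with constant at most $1/16$. Hence $x^*$ is $2$-Lipschitz in $\varrho$, vanishes at $\varrho=0$, and satisfies $\|x^*-\varrho\mathbf e_1\|_W\le1/15$.

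The relations $x_{j+1}^*=-d_j(x^*)$ show that the equilibrium input has modulus at most $2\bar L^n$. Apply (6) to $y=x-x^*$ with $\gamma=2/T$. This gives $\|y\|_W\le1/(4T)$. Therefore $|x_1-1|<1/2$ for $t\ge T$, and $|u|\le2\bar L^n+GW_{n+1}/T$.

The lower bounds follow from Theorem 1. ∎

## 5. Conclusion

A perfect disturbance observer does not let an unknown high-order chain settle as fast as a known one under the same input limit. For time-invariant diagonal Lipschitz nonlinearities and $e^{\sqrt n}\le T\le e^{n/\log n}$, the least input bound obeys $\log U_n(T)\cdot\log T\asymp n^2$. The lower bound applies to every deterministic causal controller, so no choice of observer, command filter or function approximator avoids it.

Two questions are not settled here. The constants in (13) are not sharp. For general unknown triangular couplings, the bounds match in order for $1\le T\le e^{\sqrt n}$, but the full trade-off for longer times remains open.
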